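\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Us}{\mathscr{U}}
\newcommand{\Vs}{\mathscr{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\im}{im}

\title{Cross-Channel Unlabeled Sensing with Sample Sizes Independent of the Number of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cross-channel unlabeled sensing, the values of $M$ signals are observed at each sampling instant in an unknown order. For signals in a union of subspaces whose pairwise sums have dimension at most $K$, the known recovery theorem asks for $MK$ samples per channel. We show that, under generic sampling, the number of channels can be replaced by a measure of their linear dependence. If the coefficient vectors split into $L$ linearly independent families, then $O(K\log 2L)$ samples suffice for any $M$, and this order is optimal. The same bound holds if each channel obeys at least $K/L$ generic linear constraints of its own. When each channel has its own generic $k$-dimensional subspace, we find the exact threshold: for every $M\ge4$, all signals are recovered, with their channel labels, if and only if there are at least $2k+1$ samples. Both recovery results extend to sparse signals with unknown supports.
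\end{abstract}

\section{Introduction}

Unlabeled sensing asks for a signal from linear measurements whose order has been lost. For a single signal in a generic $k$-dimensional subspace, $2k$ samples suffice \cite{UHV}. In the \emph{cross-channel} problem of \cite{Koka24}, the time of each sample is known but its channel is not. Koka, Tsakiris, B\'ejar Haro and Muma \cite{Koka25} allowed each of the $M$ channels its own subspace of $\C^N$. With $K$ the largest dimension of a sum of two such subspaces, they proved that distinct signals are determined up to relabeling when $N\ge MK$. They assume the \emph{restricted full rank property} (RFRP): any $K$ samples determine a vector in any of these sums.

For one shared subspace of dimension $K$, the problem is that of recovering $M$ points from unordered projections. There, $M(K-1)+1$ samples suffice under the RFRP \cite{HSW,Dym}, and more than $(K-1)\lfloor\log_2 2M\rfloor$ are necessary \cite{Dym}. The best upper bound we know in the literature for generic sampling is $O(K\log M\log\log M)$. It is due to Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS} for $K=2$, and in general to Lester and S{\o}rensen \cite{LS}, who build on lemmas of Hair and Sahai. A signal fixed before the sensing matrix is drawn needs only $K+1$ samples \cite{TFD}. The difficulty is to make one matrix serve a whole class of signals.

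All of these uniform bounds grow with $M$. We show that the growth disappears when the channels differ sufficiently from one another, which is the situation that unions of subspaces are meant to describe. Our results hold for almost every sensing matrix. They do not follow from the RFRP alone (Proposition~\ref{prop}).

\textbf{Main Contributions:} (i) For every finite union of subspaces, Theorem~\ref{thm:main} replaces $MK$ by $O(K\log 2L)$, with no dependence on $M$ or on the ambient dimension. (ii) For generic channel subspaces, Theorem~\ref{thm:exact} replaces $MK$ by $K+1$ and also recovers the labels. (iii) Corollaries~\ref{cor:shared} and~\ref{cor:own} give the compressed sensing versions. (iv) Section~\ref{sec:sharp} shows that the first bound is optimal up to a constant factor and that the second cannot be lowered by one sample.

\textbf{Notation:} Bold letters denote vectors and matrices, and $x(i)$ is the $i$th entry of $\bm x$. Transposition involves no conjugation. We write $\trdeg(\F'/\F)$ for the transcendence degree of a field extension. Entropy $H$ and mutual information $I$ use natural logarithms. For any functional $\Phi$ of distributions, $\Phi(X|Y)$ is the average over $y$ of its value on the law of $X$ given $Y=y$.

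\section{Cross-Channel Unlabeled Sensing: removing the number of channels}

Let $\Us\neq\{\bm 0\}$ be the union of finitely many subspaces of $\C^p$, called its members, and let $K$ be the largest dimension of a sum of two members. The channel signals are $\bm x_m=\bm D\bm\beta_m$ for $m=1,\dots,M$, where $\bm\beta_m\in\Us$ and $\bm D\in\C^{N\times p}$ has rows $\bm a_1^\top,\dots,\bm a_N^\top$. The images of the members under $\bm D$ play the role of the subspaces in \cite{Koka25}. We assume neither that the signals are distinct nor that the member used by a channel is known.

\begin{definition}[\textbf{Shuffle} \cite{Koka24}]
The signal $(\bm x_m')_{m=1}^M$ is a shuffle of $(\bm x_m)_{m=1}^M$ if, for every $i$, the lists $(x_m'(i))_m$ and $(x_m(i))_m$ are rearrangements of each other.
\end{definition}

\begin{definition}[\textbf{Generic Matrices}]
Fix a countable field $\F\subset\C$ over which every member of $\Us$ has a basis; take $\F=\mathbb Q$ if no union is specified. A list of matrices is generic if all their entries together are algebraically independent over $\F$.
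\end{definition}

\begin{remark}
There are only countably many polynomials over $\F$. Hence real or complex random matrices with a joint density are generic with probability one. Any $K$ rows of a generic $\bm D$ are jointly injective on every sum of two members, so the RFRP holds.
\end{remark}

\begin{definition}[\textbf{$L$-Independence}]
A list of vectors is $L$-independent if its nonzero terms can be partitioned into at most $L$ linearly independent lists.
\end{definition}

\begin{theorem}\label{thm:main}
Let $L$ and $M$ be positive integers, and let
\begin{equation}\label{eq:N}
N\ge(26K+64)\ln(17L).
\end{equation}
Let $\bm\beta_1,\dots,\bm\beta_M\in\Us$, and assume one of the following:
\begin{itemize}
\item[(a)] $\bm D$ is generic and $(\bm\beta_m)_m$ is $L$-independent;
\item[(b)] $\bm B_m\bm\beta_m=\bm0$ for all $m$, where $\bm B_m\in\C^{c\times p}$, $c\ge K/L$, and $(\bm D,\bm B_1,\dots,\bm B_M)$ is generic.
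\end{itemize}
If $\bm\beta_1',\dots,\bm\beta_M'\in\Us$ and $(\bm D\bm\beta_m')_m$ is a shuffle of $(\bm D\bm\beta_m)_m$, then $(\bm\beta_m')_m$ is a rearrangement of $(\bm\beta_m)_m$.
\end{theorem}

The signals may depend on the matrices, and the competing vectors $\bm\beta'_m$ need satisfy neither (a) nor (b).

As in \cite{MPS,LS}, we encode an ambiguity by a graph with one edge color per sample, divide the colors into groups, and specialize the rows of $\bm D$ group by group. Those works seek groups that all connect a common vertex set, at a cost that grows with $M$. We only ask that each group have few components, which costs $O(\log 2L)$ colors per group. A count of parameters then gives the contradiction. We need three lemmas, of which the first is standard.

\begin{lemma}\label{lem:count}
Let $\F_1\subset\F_2\subset\C$ be fields, and let the entries of the vectors $\bm v_1,\dots,\bm v_t$ together be algebraically independent over $\F_1$. Suppose that $\bm v_i$ solves a linear system of rank $d_i$ with coefficients and right-hand side in $\F_2$. Then $\sum_i d_i\le\trdeg(\F_2/\F_1)$.
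\end{lemma}

\begin{proof}
Let $e$ be the total number of entries. Adjoining them to $\F_2$ raises the transcendence degree by at most $e-\sum_i d_i$. The resulting field has transcendence degree at least $e$ over $\F_1$.
\end{proof}

The second lemma uses the \emph{extropy} of Lad, Sanfilippo and Agr\`o \cite{LSA}. For a random variable $Z$ with finitely many probabilities $\pi_z$, put $S_r(Z)=1-\sum_z\pi_z^{r+1}$. The extropy is
\[
J(Z)=-\sum_z(1-\pi_z)\ln(1-\pi_z)=\sum_{r\ge1}\frac{S_r(Z)}{r(r+1)}.
\]
If $Y$ is a function of $Z$ with probabilities $\rho_y$, then $S_r(Z)=S_r(Y)+\sum_y\rho_y^{r+1}S_r(Z|Y=y)$. Consequently,
\begin{align}
\gamma&:=J(Y)+J(Z|Y)-J(Z)\nonumber\\
&=\sum_y\rho_y\sum_{r\ge1}\frac{(1-\rho_y^r)\,S_r(Z|Y=y)}{r(r+1)}\ge0.\label{eq:gamma}
\end{align}
For two-valued variables $J=H$. Taking for $Y$ the indicator of one value and inducting on the number of values gives the known bounds $0\le J\le H$.

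\begin{lemma}\label{lem:split}
Let $Z$ be a function on a finite set with the uniform distribution. Let $X$ and $Y$ be functions of $Z$, and let $W$ be a function of $Y$. Suppose that a matching covers a fraction $\mu$ of the set, and that the ends of each edge differ in $X$, differ in $Y$, and agree in $W$. Then, with $\gamma$ as in \eqref{eq:gamma},
\[
\mu\le2I(X;Y|W)+16\gamma.
\]
\end{lemma}

\begin{proof}
Put $\theta_y=1-\max_z\Pr(Z=z|Y=y)$ and $\eta_y=\min\{1-\rho_y,\theta_y\}$. Both factors in the numerator of \eqref{eq:gamma} are at least $1-(1-\eta_y)^r$. If $\eta_y>0$, let $T$ be the maximum of two independent geometric variables on $\{1,2,\dots\}$ with mean $1/\eta_y$. The inner sum in \eqref{eq:gamma} is then at least
\[
\sum_{r\ge1}\frac{\Pr(T\le r)}{r(r+1)}=\mathbb E\frac1T\ge\frac1{\mathbb ET}\ge\frac{\eta_y}2.
\]
Thus $\gamma\ge\frac12\sum_y\rho_y\eta_y$.

Suppose that $1-\rho_y<\theta_y/2$ for some $y$. Then $\rho_y>1/2$. Every edge has an end with $Y\ne y$, so $\eta_y=1-\rho_y\ge\mu/2$. Hence $\gamma\ge\mu/8$, and we are done.

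Otherwise $\eta_y\ge\theta_y/2$ for all $y$. Since $X$ is a function of $Z$, we have $S_1(X|Y=y)\le1-(1-\theta_y)^2\le2\theta_y$. Therefore $S_1(X|Y)\le8\gamma$. Next, writing $P$ for conditional laws,
\begin{align*}
S_1(X|W)-S_1(X|Y)&=\mathbb E\|P_{X|Y}-P_{X|W}\|_2^2\\
&\le\tfrac12\mathbb E\|P_{X|Y}-P_{X|W}\|_1^2\\
&\le I(X;Y|W).
\end{align*}
The first inequality holds because the entries of the difference sum to zero, and the second is Pinsker's. The identity in the first line also shows that finer conditioning cannot increase $S_1$. Refine the level sets of $W$ into the edges of the matching and singletons. On each edge $S_1(X)=1/2$, so $S_1(X|W)\ge\mu/2$. Together these estimates give $\mu/2\le I(X;Y|W)+8\gamma$.
\end{proof}

The third lemma will be applied to sets whose size is bounded in terms of $L$ alone.

\begin{lemma}\label{lem:closed}
Let $(\bm a_1,\dots,\bm a_t)$ be generic, and let $\bm z_u\in\Us$ for $u$ in a nonempty finite set $\Cc$. Suppose that for each $i\le t$ there is a perfect matching $\Mc_i$ of $\Cc$ with
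\begin{equation}\label{eq:edge}
\bm z_u\ne\bm z_v,\quad \bm a_i^\top(\bm z_u-\bm z_v)=0\qquad(uv\in\Mc_i).
\end{equation}
Then $t\le(8K+32)\ln|\Cc|$.
\end{lemma}

\begin{proof}
Choose $\bm\phi_1,\dots,\bm\phi_{2K}\in\F^p$ so that any $K$ of the forms $\bm\phi_j^\top$ are jointly injective on every sum of two members. This is possible because $\F$ is infinite. Being a rank condition, it persists over every extension of $\F$.

Fix a member $\Vs_u\ni\bm z_u$ for each $u$. The equations in \eqref{eq:edge} define a subspace of $\prod_u\Vs_u$ with a basis over the infinite field $\F(\bm a_1,\dots,\bm a_t)$. The inequations remove finitely many proper subspaces of it. So \eqref{eq:edge} has a solution over that field. Clearing denominators, we may assume that each $\bm z_u$ is a polynomial in the entries of $\bm a_1,\dots,\bm a_t$, with coefficients in $\Vs_u\cap\F^p$. We now regard these entries as indeterminates.

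We prove the following for all such polynomial families and all matchings satisfying \eqref{eq:edge}, perfect or not. If $Z=\bm z_u$ with $u$ uniform in $\Cc$, then
\begin{equation}\label{eq:ind}
\frac2{|\Cc|}\sum_{i\le t}|\Mc_i|\le\Phi(Z),
\end{equation}
where
\[
\Phi(Z)=4\sum_{l=1}^{2K}H(\bm\phi_l^\top Z)+32\bigl(H(Z)-J(Z)\bigr).
\]
Since $0\le\Phi(Z)\le(8K+32)\ln|\Cc|$, inequality \eqref{eq:ind} implies the lemma and holds for $t=0$. We use induction on $t$.

\emph{Expansion in the last row.} Each difference in \eqref{eq:edge} is annihilated by fewer than $K$ of the $2K$ forms. So there is a $j$ such that $X=\bm\phi_j^\top Z$ differs at the two ends of at least half the edges of $\Mc_t$. Call these edges good. Choose $\bm\psi\in\F^p$ so that distinct polynomials $\bm z_u$ stay distinct at $\bm a_t=\bm\phi_j+\bm\psi$. Substitute $\bm a_t=\bm\phi_j+\varepsilon\bm\psi$, and write the resulting value of $Z$ as a finite sum $\sum_{b\ge0}\varepsilon^bZ_b$. By the choice of $\bm\psi$, the variable $Z$ and the sequence $(Z_b)_b$ determine each other. Put $W_b=\bm\phi_j^\top Z_b$. This is a function of $Z_b$ and also a function of $X$.

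The \emph{level} of an edge is the first $b$ for which its ends differ in $Z_b$. An edge of level $b$ lies within one fiber of $Z_{<b}=(Z_0,\dots,Z_{b-1})$.

\emph{The first $t-1$ matchings.} For $i<t$, the equation in \eqref{eq:edge} holds separately for each power of $\varepsilon$. On each fiber of $Z_{<b}$ we may therefore apply the induction hypothesis to $Z_b$ and the edges of level $b$. This gives
\begin{equation}\label{eq:old}
\frac2{|\Cc|}\sum_{i<t}|\Mc_i|\le\sum_b\Phi(Z_b|Z_{<b}).
\end{equation}

\emph{The last matching.} For an edge of $\Mc_t$ of level $b$, the coefficient of $\varepsilon^b$ in \eqref{eq:edge} says that its ends agree in $W_b$. Apply Lemma~\ref{lem:split} on each fiber of $Z_{<b}$ to the good edges of level $b$, with $Y=Z_b$ and $W=W_b$. As at least half the edges are good,
\begin{equation}\label{eq:new}
\frac2{|\Cc|}|\Mc_t|\le\sum_b(4I_b+32\gamma_b),
\end{equation}
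where $I_b=I(X;Z_b|W_b,Z_{<b})$ and
\[
\gamma_b=J(Z_b|Z_{<b})+J(Z|Z_{\le b})-J(Z|Z_{<b}).
\]

\emph{Summation.} The chain rule gives
\[
H(X|Z_{<b})=H(W_b|Z_{<b})+I_b+H(X|Z_{\le b}).
\]
Telescoping this identity and the definition of $\gamma_b$, and using the chain rule twice more, we obtain
\begin{align*}
\textstyle\sum_b\bigl(H(W_b|Z_{<b})+I_b\bigr)&=H(X),\\
\textstyle\sum_b\bigl(J(Z_b|Z_{<b})-\gamma_b\bigr)&=J(Z),\\
\textstyle\sum_bH(Z_b|Z_{<b})&=H(Z),\\
\textstyle\sum_bH(\bm\phi_l^\top Z_b|Z_{<b})&\le H(\bm\phi_l^\top Z)\qquad(l\ne j).
\end{align*}
The last line uses that $Z_{<b}$ determines $\bm\phi_l^\top Z_{<b}$. Hence the right-hand sides of \eqref{eq:old} and \eqref{eq:new} add up to at most $\Phi(Z)$, which proves \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the conclusion fails. Cancel equal terms in pairs, one from $(\bm\beta_m)_m$ and one from $(\bm\beta'_m)_m$, until the lists have no vector in common. Regard the $n\ge2$ remaining terms $\bm z_u\in\Vs_u$ as vertices, and call the $n/2$ terms of the first list \emph{true}. Each sample $i$ gives a perfect matching $\Mc_i$ between the two lists that satisfies \eqref{eq:edge}. Its edges receive color $i$. Put $s=17L$.

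\emph{Step 1: at least $n/4$ true vertices are nonzero.} Let $n_0$ true vertices carry the zero vector. An edge of color $i$ from one of them ends at some $\bm z_v\neq\bm0$ with $\bm a_i^\top\bm z_v=0$. For each $v$ this happens for fewer than $K$ colors. So $n_0N\le Kn/2$, and $n_0\le n/4$ because $N\ge2K$.

\emph{Step 2: there are disjoint sets of colors $\Ic_1,\dots,\Ic_{2K}$, each forming a graph with at most $2n/s$ components on the $n$ vertices.} Call a nonempty vertex set small if it has at most $s$ elements. Say that a color leaves the set if some edge of that color has exactly one end in it. A color that does not leave a set matches it perfectly. By Lemma~\ref{lem:closed}, all but at most $t_0=(8K+32)\ln s$ colors leave any given small set.

We build each group one color at a time, from the pool of colors not used by earlier groups. Suppose that the pool has at least $2t_0$ colors and that the current graph has $\nu>0$ small components. By averaging, some color in the pool leaves at least $\nu/2$ of them. When it is added, each of these merges with another component, so at most $3\nu/4$ small components remain. After at most $g=\lceil4\ln s\rceil\le5\ln s$ additions, at most $n(3/4)^g\le n/s$ components are small. At most $n/s$ components are not small. The pool is always large enough, because \eqref{eq:N} gives $N\ge2t_0+2Kg$.

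\emph{Step 3: the first $K$ groups leave few parameters.} Let $\F_1$ be generated over $\F$ by the entries of the rows indexed by $\Ic_1\cup\dots\cup\Ic_K$. Consider the linear system
\[
\bm a_i^\top(\bm w_u-\bm w_v)=0\quad(uv\in\Mc_i,\ i\in\Ic_1\cup\dots\cup\Ic_K)
\]
in unknowns $\bm w_u\in\Vs_u$. Specializing the generic rows to $\bm a_i=\bm\phi_j$ for $i\in\Ic_j$ cannot raise its rank. In the specialized system, $\bm\phi_j^\top\bm w_u$ is constant on each component for $\Ic_j$. There are at most $2Kn/s$ such constants, and they determine every $\bm w_u$. So the solution space of the original system has dimension at most $2Kn/s$. It has a basis over $\F_1$ and contains $(\bm z_u)_u$. If $\F_2$ is generated over $\F_1$ by the entries of all $\bm z_u$, it follows that
\begin{equation}\label{eq:few}
\trdeg(\F_2/\F_1)\le2Kn/s.
\end{equation}

\emph{Step 4, case (a).} The rows in the other $K$ groups are algebraically independent over $\F_1$. Row $\bm a_i$ annihilates
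\[
\mathscr S_i=\operatorname{span}\{\bm z_u-\bm z_v:uv\in\Mc_i\}.
\]
By Lemma~\ref{lem:count} and \eqref{eq:few}, some $j>K$ has $\sum_{i\in\Ic_j}\dim\mathscr S_i\le2n/s$. Modulo $\sum_{i\in\Ic_j}\mathscr S_i$, the vector $\bm z_u$ is constant on each component for $\Ic_j$. Hence the $\bm z_u$ span a space of dimension at most $4n/s<n/(4L)$. But Step~1 and $L$-independence provide at least $n/(4L)$ linearly independent vectors among them, a contradiction.

\emph{Step 4, case (b).} The entries of the $\bm B_m$ are algebraically independent over $\F_1$. For each nonzero true vertex $\bm\beta_m$, each of the $c$ rows of $\bm B_m$ satisfies a nontrivial linear equation over $\F_2$. Lemma~\ref{lem:count}, Step~1 and \eqref{eq:few} give $cn/4\le2Kn/s$. Thus $c\le8K/(17L)<K/L$, a contradiction.
\end{proof}

By case (a), $74K+182$ samples determine any number of linearly independent coefficient vectors. By case (b), a single generic constraint per channel brings the sample size down to $O(K\log2K)$, even when all channels lie in one $K$-dimensional space and $M$ is arbitrarily large. Every signal satisfies (a) with $L=M$, so even in the worst case the order of the bound is below that of \cite{LS}.

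The constants in \eqref{eq:N} are not optimized, and $MK$ is smaller when there are few channels. For generic channel subspaces, a different count gives a bound that improves on $MK$ for every $M\ge2$.

\begin{theorem}\label{thm:exact}
Let $M\ge2$, let $(\bm E_1,\dots,\bm E_M)$ be generic with $\bm E_m\in\C^{N\times k_m}$, and put $K=\max_{m\ne n}(k_m+k_n)$. Suppose that $N\ge K+1$. If $(\bm E_m\bm\beta_m')_m$ is a shuffle of $(\bm E_m\bm\beta_m)_m$, then $\bm\beta_m'=\bm\beta_m$ for every $m$.
\end{theorem}

\begin{proof}
Put $\bm x_m=\bm E_m\bm\beta_m$ and $\bm x'_m=\bm E_m\bm\beta'_m$. Suppose that $\Ac=\{m:\bm\beta_m\ne\bm\beta_m'\}$ is nonempty. Discarding the other channels preserves the shuffle relation, so from now on $m\in\Ac$. Let $r_m\in\{1,2\}$ be the rank of $(\bm\beta_m\ \bm\beta'_m)$, and let $R=\sum_mr_m$. Since $\bm E_m$ is injective, $\bm x_m\ne\bm x'_m$ and $(\bm x_m\ \bm x'_m)$ also has rank $r_m$. After a common rescaling of all signals, some entry $x_m(i_0)$ equals $1$. Let $\tau$ be the transcendence degree over $\mathbb Q$ of the field generated by the entries of all $\bm x_m$ and $\bm x_m'$.

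We first bound $\tau$ from below. Adjoining the entries of $\bm\beta_m$ and $\bm\beta'_m$ raises the degree by at most $r_mk_m$. Indeed, if $r_m=1$, these two vectors satisfy the same linear relation as $\bm x_m$ and $\bm x_m'$. Over the enlarged field, each of the $N$ rows of $\bm E_m$ solves a system of rank $r_m$. Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:low}
\tau\ge\sum_mr_m(N-k_m).
\end{equation}

For an upper bound, define $\lambda_m$ by $\bm x'_m=\lambda_m\bm x_m$ whenever $r_m=1$ and $\bm x_m\ne\bm0$. Let $\F_0$ be generated over $\mathbb Q$ by these $\lambda_m$ and by all $x_m(i_0)$. If $x_m(i_0)\neq0$, then $\lambda_m$ is redundant, because $x'_m(i_0)$ is one of the $x_n(i_0)$. So each channel contributes at most one generator, and one of the generators is $1$. Thus $\trdeg(\F_0/\mathbb Q)<|\Ac|\le R$.

Now fix $i\ne i_0$. Call two nonzero values observed at sample $i$ equivalent if their quotient lies in $\F_0$. Give channel $m$ a total of $r_m$ tokens. If $r_m=2$, it places one token on the class of $x_m(i)$ and one on the class of $x'_m(i)$, omitting zero values. If $r_m=1$, its nonzero values lie in at most one class, and it places its token there.

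Every class receives at least two tokens. To see this, write one of its values as $x_m(i)=x'_n(i)$. If $m\ne n$, both channels contribute. If $m=n$, the distinct vectors $\bm x_m,\bm x'_m$ share a nonzero entry, so $r_m=2$ and both tokens go to this class. Hence there are at most $R/2$ classes, and sample $i$ adds at most $R/2$ to the transcendence degree over $\F_0$. Therefore $\tau<R+(N-1)R/2$. Together with \eqref{eq:low}, this gives
\begin{equation}\label{eq:key}
\sum_mr_m(2k_m+1-N)>0.
\end{equation}

In particular, $\sum_mr_m(2k_m-K)>0$. Let $m_0\in\Ac$ maximize $k_m$, and put $\delta=2k_{m_0}-K>0$. Every other channel has $2k_m-K\le-\delta$. Hence $r_{m_0}>\sum_{m\ne m_0}r_m$, which forces $|\Ac|\le2$. But shuffling preserves the sum of the channels, so $\sum_{m\in\Ac}\bm E_m(\bm\beta_m-\bm\beta_m')=\bm0$. This is a nontrivial relation among at most $K<N$ generic columns, which is impossible.
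\end{proof}

\subsection{Cross-Channel Compressed Sensing with Many Channels}

We now let each $\bm\beta_m$ have at most $k$ nonzero entries, in unknown positions. The channels may share one dictionary or have one each.

\begin{corollary}\label{cor:shared}
Let $\bm D\in\C^{N\times p}$ be generic, with $N\ge(52k+64)\ln(17L)$. Every $L$-independent list of $k$-sparse vectors $\bm\beta_m$ is determined up to order, among all lists of $k$-sparse vectors, by any shuffle of $(\bm D\bm\beta_m)_m$. This applies in particular when each column of $\bm D$ is used by at most $L$ channels.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) to the union of the $k$-dimensional coordinate subspaces, for which $K\le2k$. For the last assertion, at most $L$ vectors have their first nonzero entry in any given position. Assign these to different lists among $L$ lists. Each list is then in echelon form, and hence linearly independent.
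\end{proof}

\begin{corollary}\label{cor:own}
Let $(\bm D_1,\dots,\bm D_M)$ be generic dictionaries with $N\ge2k+1$ rows. Any $k$-sparse vectors $\bm\beta_1,\dots,\bm\beta_M$ are determined, with their labels, by any shuffle of $(\bm D_m\bm\beta_m)_m$.
\end{corollary}

\begin{proof}
Let $(\bm\beta'_m)_m$ be a different $k$-sparse solution. Apart from genericity, the derivation of \eqref{eq:key} used only two facts: $\bm\beta_m$ and $\bm\beta_m'$ each have at most $k_m$ nonzero entries, and the matrix of channel $m$ is injective on their span. Both hold here with $k_m=k$, since any $2k$ columns of $\bm D_m$ are independent. Then \eqref{eq:key} contradicts $N\ge2k+1$.
\end{proof}

Without shuffling, recovering all $k$-sparse vectors of length $p\ge2k$ already takes $2k$ samples. With separate generic dictionaries, the loss of all channel assignments therefore costs at most one further sample per channel.

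\section{Sharpness of the Bounds}\label{sec:sharp}

Part (i) below is the known hypercube construction \cite{MPS,Dym}. Part (iii) is a complex form of the classical regular polygon example of discrete tomography.

\begin{proposition}\label{prop}
In each of the following cases, there are two signals that are shuffles but not rearrangements of each other.
\begin{itemize}
\item[(i)] The union $\Us$ contains a subspace $\Vs$ of dimension $k\ge2$, $M\ge L$, and $\bm D$ is any matrix with $N\le(k-1)\lfloor\log_22L\rfloor$. Here rearrangement refers to the coefficient vectors, which lie in $\Vs$ and vanish outside the first $L$ channels.
\item[(ii)] The $\bm E_m\in\C^{N\times k}$ are generic, $M\ge4$, $N=2k$, and channel $m$ lies in $\im\bm E_m$.
\item[(iii)] $M,K\ge2$, $N=M(K-1)$, and all channels lie in a suitable $K$-dimensional subspace with the RFRP.
\end{itemize}
\end{proposition}

\begin{proof}
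(i) Split the rows into $\ell=\lfloor\log_22L\rfloor$ groups of at most $k-1$. Choose a nonzero $\bm v_j\in\Vs$ annihilated by group $j$, and rescale these vectors so that their $2^\ell$ subset sums are distinct. The even and the odd sums form two disjoint lists of length $2^{\ell-1}\le L$. Adding or removing $\bm v_j$ matches their measurements in group $j$. Pad both lists with zeros.

(ii) The square matrix $(\bm E_1\ \bm E_2)$ is invertible. So there are $\bm w_1\in\im\bm E_1$ and $\bm w_2\in\im\bm E_2$ that agree except in their last entries $\alpha_1\ne\alpha_2$. Neither is zero, because a nonzero vector of $\im\bm E_m$ has fewer than $k$ zero entries. Choose $\bm w_3,\bm w_4$ with last entries $\alpha_3\ne\alpha_4$ in the same way. Consider
\begin{align*}
&(\alpha_3\bm w_1,\ \alpha_4\bm w_2,\ \alpha_2\bm w_3,\ \alpha_1\bm w_4),\\
&(\alpha_4\bm w_1,\ \alpha_3\bm w_2,\ \alpha_1\bm w_3,\ \alpha_2\bm w_4),
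\end{align*}
padded with zeros. At each of the first $N-1$ samples, they differ by the swaps $1\leftrightarrow2$ and $3\leftrightarrow4$. At the last sample, both give the values $\alpha_1\alpha_3$, $\alpha_1\alpha_4$, $\alpha_2\alpha_3$, $\alpha_2\alpha_4$. Their first channels differ, and the subspaces $\im\bm E_m$ meet pairwise only in $\bm0$. So they are not rearrangements.

(iii) Sample the polynomials of degree less than $K$ at the $N$th roots of unity $\zeta$. This subspace has the RFRP. With $\omega$ a primitive $M$th root of unity, take the signals $\omega^m$ and $\omega^m\zeta^{K-1}$ for $m=1,\dots,M$. At every sample, both give all the $M$th roots of unity. The channels of the first signal are constant, and those of the second are not.
\end{proof}

Some member of $\Us$ has dimension at least $K/2$. By (i), Theorem~\ref{thm:main}(a) therefore has the optimal order for every union that is not a union of lines and for all $M\ge L$. The ambiguity of the coefficients in (ii) survives the deletion of samples. So for $M\ge4$ subspaces of dimension $k$, the conclusion of Theorem~\ref{thm:exact} holds if and only if $N\ge2k+1$. By (iii), under the RFRP alone the sample size must grow linearly with $M$.

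Case (b) of Theorem~\ref{thm:main} is sharp as well. It settles the order of the sample size for generic subspaces of a small ambient space.

\begin{corollary}
Let $M\ge2$ and $2\le k<K\le2k$. Let $\Vs_m=\ker\bm B_m$, where $\bm B_m\in\C^{(K-k)\times K}$, $\bm D\in\C^{N\times K}$, and $(\bm D,\bm B_1,\dots,\bm B_M)$ is generic. The least $N$ for which the shuffled samples determine all lists $\bm\beta_m\in\Vs_m$ up to order is
\[
\Theta\Bigl(K\log\min\Bigl\{M,\frac K{K-k}\Bigr\}\Bigr),
\]
with absolute constants.
\end{corollary}

\begin{proof}
Put $c=K-k\le K/2$. For the upper bound, apply Theorem~\ref{thm:main} to $\Us=\C^K$, with $L=M$ in (a) or $L=\lceil K/c\rceil$ in (b). For the lower bound, take $L=\min\{M,\lfloor K/(2c)\rfloor\}\ge1$. Then $\Vs_1\cap\dots\cap\Vs_L$ has dimension at least $\lceil K/2\rceil\ge2$. Proposition~\ref{prop}(i) gives an ambiguity whenever $N\le(\lceil K/2\rceil-1)\lfloor\log_22L\rfloor$.
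\end{proof}

\section{Conclusion}

Under generic sampling, $L$-independent signals in a union of subspaces are determined by $O(K\log2L)$ shuffled samples, however many channels there are, and this order is optimal. For four or more generic channel subspaces of dimension $k$, the threshold is exactly $2k+1$. These are uniqueness results for noiseless data. Stability, efficient reconstruction at these sample sizes, and the best constant in Theorem~\ref{thm:main} are not addressed here.

\end{document}
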